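# Nearly Tight Lower Bounds for Earth-Mover Distance on Graphs with Few Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

McGregor and Stubbs gave a linear sketch of size $O(t\epsilon^{-2}\operatorname{polylog} nk)$ that estimates, within a factor $1\pm\epsilon$, the Earth-Mover distance between two $k$-point sets on an $n$-node graph with $t$ independent cycles. We show that the product $t\cdot\epsilon^{-2}$ is essentially necessary once $\epsilon$ is slightly subconstant. Let $c$ be a suitable absolute constant. For $\epsilon\le(\log t)^{-c}$, there are unweighted graphs on which every one-way protocol, and hence every one-pass streaming algorithm, needs $t\epsilon^{-2}/\operatorname{polylog} t$ bits. For $\epsilon\le 2^{-c\sqrt{\log t}(\log\log t)^2}$, there are graphs on which even protocols with unlimited interaction need $t^{1-o(1)}\epsilon^{-2}/\operatorname{polylog}(1/\epsilon)$ bits. The proofs rest on a reduction that turns a protocol for Earth-Mover distance into a much shorter protocol for estimating a minimum cut.

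## 1 Introduction

Fix a connected unweighted graph $G=(V,E)$ on $n$ nodes, with shortest-path metric $d$. For multi-sets $A,B$ of $k$ nodes each, the *Earth-Mover Distance* is

$$\mathrm{EMD}(A,B)=\min_{\pi}\sum_{a\in A}d(a,\pi(a)),$$

where the minimum is over bijections $\pi:A\to B$. The *cycle rank* of $G$, or its number of independent cycles, is $t=|E|-|V|+1$.

Following work of Brody, Liang and Sun [5] on a single cycle, McGregor and Stubbs [12] wrote EMD as an $\ell_1$-regression problem in $t$ variables. This gave a linear sketch of size $O(t\epsilon^{-2}\operatorname{polylog} nk)$. The factor $\epsilon^{-2}$ pays for estimating one $\ell_1$ norm, and the factor $t$ pays for a union bound over all candidate solutions. Since only the optimal value is wanted, one may hope to replace the product by something like $t+\epsilon^{-2}$ or $t/\epsilon+\epsilon^{-2}$, perhaps with the help of extra passes.

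As far as we know, earlier lower bounds leave this possibility open. Gap-Hamming [6] gives $\Omega(\epsilon^{-2})$ already on a star. The bound of Andoni, Indyk and Krauthgamer [1] for the hypercube is logarithmic in the number of nodes. Andoni, Krauthgamer and Razenshteyn [2] exclude constant-size, constant-factor sketches for the grid.

The closest result is that of Li, Lin and Woodruff [11]. They prove an $\Omega(t/\epsilon^2)$ communication bound for *finding a solution* of a $t$-variable $\ell_1$-regression problem, by combining $t$ independent Gap-Hamming instances. This argument does not extend to the optimal *value*. On such instances the value is a sum of $t$ comparable terms, and a sample of $O(\epsilon^{-2})$ terms estimates it however large $t$ is.

### 1.1 Our Results and Techniques

The graph is public, Alice holds $A$, and Bob holds $B$. An *$\epsilon$-protocol* is a public-coin protocol after which Bob outputs a number in $(1\pm\epsilon)\mathrm{EMD}(A,B)$ with probability at least $2/3$. There is an absolute constant $c$ such that the following hold for all sufficiently large $t$.

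**Theorem 1 (One-way protocols, Section 4).** *Let $0<\epsilon\le(\log t)^{-c}$. There is a graph of cycle rank at most $t$, with $n,k=O(t/\epsilon^2)$, on which every one-way $\epsilon$-protocol sends at least*
$$\frac{t}{\epsilon^2\log^c t}\quad\text{bits.}$$

**Theorem 2 (Arbitrary protocols, Section 5).** *Let $\Gamma=2^{c\sqrt{\log t}(\log\log t)^2}=t^{o(1)}$ and $0<\epsilon\le1/\Gamma$. There is a graph of cycle rank at most $t$, with $n,k=O(t/\epsilon^2)$, on which every $\epsilon$-protocol, with any number of rounds, sends at least*
$$\frac{t}{\epsilon^2\,\Gamma\,\log^c(1/\epsilon)}\quad\text{bits.}$$

In their respective ranges of $\epsilon$, the theorems have the following consequences. We make no claim for constant $\epsilon$.

1. *Sketches:* By Theorem 1, the bit size of the sketch of [12] is optimal, jointly in $t$ and $\epsilon$, up to a factor $\operatorname{polylog}(t/\epsilon)$.

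2. *Streams:* A $p$-pass algorithm with $S$ bits of memory yields a protocol of $(2p-1)S$ bits. By Theorem 2, using $p$ passes saves at most a factor $p\cdot t^{o(1)}\operatorname{polylog}(1/\epsilon)$ over [12], even on insertion-only streams.

3. *Regression:* Through the formulation in [12], both bounds apply to estimating the value of $\min_\lambda\|x-y-F\lambda\|_1$. Here Alice holds $x$, Bob holds $y$, and $F$ is a public $\{0,\pm1\}$ matrix with at most $t$ columns.

**Technical Approach.** We obtain the two factors separately and prove that they multiply. Section 3 starts from a minimum-cut problem on a fixed network and replaces each input bit by the correlation, $0$ or $\rho$, of two random strings. These strings define an EMD instance whose value reveals the cut value. The owner of a bit samples one string privately, and the other string is public. A $C$-bit protocol for EMD then reveals only $O(\rho^2C)$ bits about the cut instance, so it can be compressed to about that length.

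It remains to find networks whose cut value takes nearly linear communication to estimate. For one-way protocols we evaluate hidden parities. For arbitrary protocols we construct a randomized encoding that a small network can decode, but that an adaptive algorithm cannot read without almost linearly many queries.

The outline of this encoding comes from the query lower bound for matching size of Behnezhad, Roghani and Rubinstein [4]. They hide important edges among decoys and recurse, so that fewer cycles are discovered at each level. Their theorem concerns dense graphs, whereas we need a fixed network whose size is nearly linear in the additive error. We therefore give a different construction and analysis.

## 2 Preliminaries

**Notation.** Logarithms are binary. We write $[h]=\{1,\dots,h\}$, $\mathbf 1[\cdot]$ for an indicator, $|a|$ for Hamming weight, and $D(\cdot\|\cdot)$ for relative entropy. The cycle rank $\operatorname{rk}(H)$ of a multigraph is its number of edges, minus its number of vertices, plus its number of components. Adding an edge raises it by $0$ or $1$.

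**EMD as regression.** Orient the edges of $G$. For $z\in\mathbb R^E$, let $(\partial z)_v$ be the net flow out of $v$. Identify multi-sets with their multiplicity vectors. If $\partial z=A-B$, then

$$\mathrm{EMD}(A,B)=\min\{\|z-\lambda\|_1:\ \partial\lambda=0\}.\tag{1}$$

This is the usual minimum-cost flow formulation. Lemma 10 of [12] writes it in a basis of fundamental cycles.

**Tools from communication complexity.** We use three published results.

**Theorem 3** (Hadar, Liu, Polyanskiy and Shayevitz [9, Eq. (10)])**.** *Let Alice and Bob hold strings $X$ and $Y$ whose coordinates $(X_j,Y_j)$ are independent pairs of unbiased signs with $\mathbb E X_jY_j=\rho$. Let $\tau$ be the transcript of a $C$-bit protocol, and let $P^\rho$ be the law of $(Y,\tau)$. Then $D(P^\rho\|P^0)\le\rho^2C$. The same holds for $(X,\tau)$.*

For a protocol with random input pair $a$, public coins $R$ and transcript $\tau$, the *external information* is $I(a;R,\tau)$. Private coins are allowed.

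**Theorem 4** (Compression)**.** *Suppose a $C$-bit protocol has external information $I$ under some input distribution. At a loss of $1/100$ in success probability under that distribution:*

*(a) if the answer is part of the transcript, the length can be reduced to $O((I+1)\operatorname{polylog}C)$ [3];*

*(b) if the protocol is one-way, it can be replaced by a one-way protocol of length $O(I+1)$ [10].*

**Theorem 5** (Lifting [7, Theorem 1.2])**.** *Let $f$ be a partial Boolean function of $N$ bits, with $N$ large, that needs $Q$ randomized queries at error $1/3$. Replace each input bit by the inner product modulo $2$ of a $b$-bit string of Alice and a $b$-bit string of Bob. For a suitable $b=O(\log N)$, the resulting problem needs $\Omega(Q)-O(1)$ bits of communication at error $1/5$.*

## 3 Cut Networks

A *cut network* is a loopless directed multigraph together with a collection of *pins*. Each pin $p$ is attached to a vertex $v(p)$ and is owned by Alice or Bob, who knows its value $a_p\in\{0,1\}$. The *size* $W$ is the total number of arcs and pins. The *energy* of a $0/1$ assignment $x$ to the vertices is

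$$\Phi(x)=\sum_{\text{arcs }(u,v)}\mathbf 1[x_u>x_v]+\sum_{\text{pins }p}\mathbf 1[x_{v(p)}\ne a_p].$$

Let $\operatorname{cut}(a)=\min_x\Phi(x)$. This is a minimum source–sink cut with unit capacities, in which a pin of value $1$ is an arc from the source and a pin of value $0$ is an arc to the sink. Components without pins contribute nothing, and we discard them.

### 3.1 Reduction Details

Fix $0<\gamma\le1$ and $0<\epsilon\le\gamma/2000$. Put $M=\lceil\epsilon^{-2}\rceil$ and $\rho=1000\epsilon/\gamma\le1/2$.

Add a root vertex to the network. We obtain a graph $G$ and a vector $z$ on its edges as follows.

* Each arc $(u,v)$ becomes a path of $2M$ edges, oriented from $u$ to $v$. We set $z_e=0$ on $M$ of them and $z_e=1$ on the others.
* Each pin $p$ becomes a path of $3M$ edges, oriented from the root to $v(p)$. We set $z_e=1$ on $M$ of them. The other $2M$ are *random edges*, with $z_e=X_e+Y_e-1$. The pairs $(X_e,Y_e)$ are independent, and each consists of two unbiased signs with correlation $\rho a_p$.

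The graph $G$ does not depend on $a$. It is simple and connected, has at most $3MW$ edges, and has cycle rank at most $W$.

Let $z^B_e=-Y_e$ on random edges and $z^B_e=0$ elsewhere, and let $z^A=z+z^B$. All entries of $z^A$ and $z^B$ lie in $[-2,2]$, so

$$A_v=2\deg(v)+(\partial z^A)_v,\qquad B_v=2\deg(v)+(\partial z^B)_v$$

define multi-sets of size $k=4|E|$. The set $A$ depends only on $X$, the set $B$ depends only on $Y$, and $A-B=\partial z$.

**Lemma 6.** *Let $W'$ be the number of arcs plus four times the number of pins. Then $\mathrm{EMD}(A,B)\le7MW$ always, and for every $a$,*
$$\mathbb E\,\Big|\mathrm{EMD}(A,B)-MW'-\rho M\big(|a|-\operatorname{cut}(a)\big)\Big|\le3\epsilon MW.$$

*Proof.* The first claim follows from $\|z\|_1\le7MW$.

A circulation on $G$ takes a single value $\lambda_P$ on each of the $W$ paths $P$. By (1), EMD is the minimum over circulations of $\sum_Pf_P(\lambda_P)$, where $f_P(\lambda)=\sum_{e\in P}|z_e-\lambda|$. We first compute this minimum with each $f_P$ replaced by its expectation $\bar f_P$.

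For an arc, $\bar f_P(\lambda)=M+2M\operatorname{dist}(\lambda,[0,1])$. For a pin $p$, writing $\alpha=\rho a_p$,

$$\frac{\bar f_P(\lambda)}M=\frac{1+\alpha}2|\lambda+3|+(1-\alpha)|\lambda+1|+\frac{3+\alpha}2|\lambda-1|\ \ge\ 4+\alpha-\alpha\lambda+\operatorname{dist}(\lambda,[-1,1]),$$

with equality on $[-1,1]$. Let $\delta$ be the sum of the distances of the $\lambda_P$ from their intervals, which are $[0,1]$ for arcs and $[-1,1]$ for pins. Then

$$\sum_P\bar f_P(\lambda_P)\ge MW'+\rho M\Big(|a|-\sum_pa_p\lambda_p\Big)+M\delta,\tag{2}$$

with equality if $\delta=0$.

Let $x$ minimize $\Phi$. Flow conservation gives $\sum_px_{v(p)}\lambda_p=\sum_{(u,v)}(x_u-x_v)\lambda_{uv}$. Therefore

$$\sum_pa_p\lambda_p=\sum_p(a_p-x_{v(p)})\lambda_p+\sum_{(u,v)}(x_u-x_v)\lambda_{uv}\le\operatorname{cut}(a)+\delta.$$

Since $\rho\le1$, the right side of (2) is at least $MW'+\rho M(|a|-\operatorname{cut}(a))$. Conversely, take a maximum flow and identify the source and the sink with the root. This gives a circulation with $\delta=0$ and $\sum_pa_p\lambda_p=\operatorname{cut}(a)$, so the bound is attained.

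It remains to compare $f_P$ with $\bar f_P$ on a pin path. Let $\eta_{-3}$ and $\eta_1$ be the deviations from their means of the numbers of random edges with $z_e=-3$ and $z_e=1$. Then

$$f_P(\lambda)-\bar f_P(\lambda)=\eta_{-3}\big(|\lambda+3|-|\lambda+1|\big)+\eta_1\big(|\lambda-1|-|\lambda+1|\big).$$

Each deviation has variance at most $M/2$. Hence $\mathbb E\sup_\lambda|f_P-\bar f_P|\le4\sqrt{M/2}\le3\epsilon M$. Summing over the pins completes the proof. □

### 3.2 Shortening the Protocol

Players who hold the pin values can generate $(X,Y)$ without communicating. On Alice's pins, $Y$ is drawn publicly, and Alice privately draws $X$ given $Y$ and her pin values. On Bob's pins, $X$ is drawn publicly, and Bob privately draws $Y$. Now Alice knows all of $X$, Bob knows all of $Y$, and the pair has the required law.

**Lemma 7.** *If the players generate $(X,Y)$ in this way and then run a $C$-bit public-coin protocol on $(X,Y)$, the external information about $a$ is at most $2\rho^2C$ under every distribution of $a$.*

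*Proof.* Write $a=(a',a'')$, with $a'$ owned by Alice. Let $R$ be all the public randomness, whose law does not depend on $a$. Let $P_{a',a''}$ be the law of $(R,\tau)$. These laws have a common support because $\rho<1$.

Given $R$, the probability of a transcript is a factor depending on $a'$ times a factor depending on $a''$. Taking logarithms of likelihood ratios gives

$$D(P_{a',a''}\|P_{0,0})=D(P_{a',a''}\|P_{0,a''})+D(P_{a',a''}\|P_{a',0}).$$

Consider the first term. Let $S$ be the set of random edges on Alice's pins of value $1$. The coins of the protocol and the pairs $(X_e,Y_e)$ with $e\notin S$ have the same law in both experiments, and are independent of $(X_S,Y_S)$. Condition on them.

What remains is a $C$-bit protocol on $(X_S,Y_S)$, with correlation $\rho$ in one experiment and $0$ in the other. Moreover, $R$ is now a function of $Y_S$. Theorem 3, the chain rule and data processing bound the first term by $\rho^2C$. The second term is symmetric.

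Finally, $I(a;R,\tau)\le\mathbb E_aD(P_a\|P_{0,0})\le2\rho^2C$. □

**Theorem 8.** *Let $0<\gamma\le1$ and $0<\epsilon\le\gamma/2000$. For every cut network of size $W\ge2$ there is a graph of cycle rank at most $W$, with $n,k=O(W/\epsilon^2)$, with the following property. Any $C$-bit $\epsilon$-protocol on this graph yields a protocol that, for every $a$, estimates $\operatorname{cut}(a)$ within $\pm\gamma W$ with probability $0.9$, using*
$$O\big((\epsilon/\gamma)^2C+\log W\big)\cdot\operatorname{polylog}(C+W)$$
*bits. If the given protocol is one-way, so is the new one, and the polylogarithmic factor is absent.*

*Proof.* Reduce the failure probability to $1/100$ by taking the median of $O(1)$ runs, and apply the protocol to the sets $A,B$ above. By Lemma 6 and Markov's inequality, with probability $0.98$ Bob learns $|a|-\operatorname{cut}(a)$ within

$$(300+7)\,\epsilon W/\rho<\gamma W/2.$$

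The quantity $|a|-\operatorname{cut}(a)$ is an integer in $[0,W]$. Bob rounds his estimate to the nearest such integer, which at most doubles the error. In the interactive case he appends this integer to the transcript.

The result is a protocol on $(X,Y)$ of length $O(C+\log W)$. By Lemma 7 it has external information $O(\rho^2C+\log W)$. For any distribution of $a$, compress it by Theorem 4, and then let Alice send the Hamming weight of her pin values. Bob now estimates $\operatorname{cut}(a)$ as required with probability at least $0.97$. The minimax theorem gives a single protocol that works for every $a$. □

## 4 One-Way Protocols

We first explain how a cut network can carry out a computation. The same tools will be used in Section 5.

### 4.1 Computing with Cuts

A *module* is a cut network whose pins have fixed values, with designated input and output vertices. It *computes* a partial function $f$ with *strains* $L_v$ if the following holds. For each $y$ in the domain there is an assignment $x^*$, equal to $y$ on the inputs and to $f(y)$ on the outputs, such that every assignment $x$ satisfies

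$$\Phi(x)-\Phi(x^*)\ \ge\ \#\{\text{wrong outputs}\}-\sum_{\text{wrong inputs }v}L_v.\tag{3}$$

Here a vertex $v$ is *wrong* if $x_v\ne x^*_v$. The definition gives three rules.

* *Parallel.* Modules may share input vertices. Their sizes and strains add.
* *Series.* Suppose the outputs of one module are identified with inputs of strain at most $L$ in a second module. Repeat every arc and pin of the first module $L$ times. Adding the two inequalities (3) shows that the result computes the composition. The size and strains of the first module are multiplied by $L$.
* *Mirror.* Reversing all arcs and flipping all pin values gives a module for $y\mapsto\neg f(\neg y)$, with the same size and strains.

We represent an input bit $b$ by two vertices, its *rails*, with values $b$ and $1-b$. Negation is then a swap of rails. Adding a mirror copy with swapped input rails provides both rails of every output, at the cost of a factor $2$.

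**Example 1.** *To compute an OR, join each of two inputs to the output by two parallel arcs, and give the output one pin of value $0$. When the inputs are right, a wrong output costs at least one extra unit. Changing an input changes the energy by at most $2$. So (3) holds with strain $2$.*

It follows that a depth-$d$ formula of binary gates has a module with size and strains $2^{O(d)}$. Geometrically growing capacities were used to simulate circuits by flows in [8].

**Lemma 9.** *Suppose a module has size $S$, has $q$ input vertices of strain at most $L$, and each input value is known to Alice or to Bob. Suppose that on every legal input, $N$ designated outputs all equal one bit $\theta$. Then there is a cut network of size $S+Lq+N$ on which two estimates of the cut value, each within $\pm N/3$, determine $\theta$.*

*Proof.* Attach $L$ pins with the correct value to each input. Attach one pin with value $\beta$ to each designated output. By (3), $x^*$ is optimal, so the cut value is the module energy $\Phi(x^*)$ plus $N\cdot\mathbf 1[\theta\ne\beta]$. Compare the estimates for $\beta=0$ and $\beta=1$. □

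### 4.2 Routing

The next module lets the input specify its own wiring. Its useful feature is that the strain on a bit depends only on how often that bit is needed as a witness, which can be far less often than it is read. The layout is the two-phase routing of Valiant and Brebner [13].

Let $N=2^\ell$ with $\ell\ge1$, and let $h\le\Lambda$. We index $N$-bit strings by $\{0,1\}^\ell$.

A *word* is a tuple $w=(r,i,m,u)$ with $r\in[h]$ and $i,m,u\in\{0,1\}^\ell$. For each position $0\le j\le2\ell$, the word *passes through* the *window* consisting of $j$ and bits $j+1,\dots,j+\ell$ of the concatenation $imu$. There are $(2\ell+1)N$ windows, and $hN^2$ words pass through each.

A *table* is a set of words with labels $y_w\in\{0,1\}$. It is *light* if at most $\Lambda$ of its words pass through each window. Given a table and $s\in\{0,1\}^N$, define

$$g_{r,i,\beta}=\mathbf 1[\text{some word }w=(r,i,m,u)\text{ of the table has }y_w\oplus s_u=\beta].$$

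A *$\kappa$-witness set* is a subset of the table that gives the same values $g$ and contains at most $\kappa$ words ending in each $u$.

**Lemma 10.** *Every table can be written as a string $T$ with one record of $O(\Lambda^2)$ bits per window, where each record depends only on the labelled words passing through its window. There is a module of size $O(N\ell\Lambda^2)$ that computes $g$ from $(T,s)$ whenever the table is light and has a $\kappa$-witness set. Its strain is $O(1)$ on $T$ and $O(\kappa)$ on $s$.*

*Proof.* A *switch* from $v$ to $v'$ is controlled by a bit whose rails we call $\mathsf{on}$ and $\mathsf{off}$. It has two new vertices $p,q$ and the arcs

$$v\to p,\qquad\mathsf{off}\to p,\qquad p\to q,\qquad q\to v',\qquad q\to\mathsf{on}.$$

Its energy is always at least $\mathbf 1[x_v>x_{v'}]$ and at least $\mathbf 1[x_{\mathsf{off}}>x_{\mathsf{on}}]$. We set $x^*_p=\max(x^*_v,x^*_{\mathsf{off}})$ and $x^*_q=\min(x^*_{v'},x^*_{\mathsf{on}})$. Its energy under $x^*$ is then $\mathbf 1[x^*_v>x^*_{v'}]$ if the switch is on, and $1$ if it is off.

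A *link* is a pair of windows that occur consecutively on some word. A window has at most two links on either side. Give each link $\Lambda$ *lanes*, each consisting of two vertices indexed by $\beta\in\{0,1\}$. The words of the table that use a link occupy its lanes in lexicographic order.

Consider a window at position $j$.

* Its *entries* are the lane vertices of its links to position $j+1$. For the window $(2\ell,u)$ they are instead the rails of $s_u$.
* Its *exits* are the lane vertices of its links to position $j-1$. For the window $(0,i)$ they are instead the outputs $g_{r,i,\beta}$.

Place a switch, with all five arcs doubled, from every entry to every exit. Give each output one pin of value $0$.

For each word $w=(r,i,m,u)$ of the table and each $\beta$, form a *route*. It starts at the rail of $s_u$ that carries $\mathbf 1[s_u=y_w\oplus\beta]$, follows the $\beta$-vertices of the lanes of $w$, and ends at $g_{r,i,\beta}$. Turn on exactly the switches on these routes. Distinct routes use distinct switches.

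The record of a window lists the control bits of its switches, and these depend only on the labelled words through the window. If more than $\Lambda$ words pass through a window, its record is defined to be zero.

Let $x^*$ give each lane vertex on a route the value of the route's first vertex, give unused lane vertices the value $0$, and give the outputs their values $g$. No switch that is on has $x^*_v>x^*_{v'}$.

Now take any $x$. Suppose it has $d_+$ outputs wrongly equal to $1$, $d_-$ outputs wrongly equal to $0$, $d_s$ wrong rails of $s$, and $d_T$ wrong rails of $T$. Each of the $d_-$ outputs is the end of a witness route whose first vertex is $1$ in $x^*$. At most $\kappa d_s$ of these routes start at a wrong rail. Each of the others contains a switch with $x_v>x_{v'}$. A switch that is off can lose energy only if one of its control rails is wrong. Hence

$$\Phi(x)-\Phi(x^*)\ge(d_+-d_-)+2(d_--\kappa d_s)-2d_T=d_++d_--2\kappa d_s-2d_T.\qquad\square$$

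### 4.3 Lower Bound Details

We use a variant of Boolean Hidden Hypermatching [14]. Let $h=4\ell$, let $\theta$ be a uniform bit, and give Alice a uniform $s\in\{0,1\}^N$. For each of $N/16$ indices $i$, Bob receives independent uniform positions $u_{1,i},\dots,u_{h,i}$ and the bit

$$b_i=\theta\oplus s_{u_{1,i}}\oplus\dots\oplus s_{u_{h,i}}.$$

**Lemma 11.** *For large $N$, a one-way protocol that finds $\theta$ with probability $2/3$ sends more than $N/16$ bits.*

*Proof.* Suppose the message has at most $N/16$ bits, and fix the coins. Consider an index $i$, and fix the positions belonging to earlier indices. The message and the earlier parities partition $\{0,1\}^N$ into at most $2^{N/8}$ cells.

Let $\chi_u(s)=(-1)^{s_{u_1}+\dots+s_{u_h}}$ for a uniform $h$-tuple $u$. For a cell $S$, Hoeffding's inequality gives

$$\mathbb E_u\big(\mathbb E_{s\in S}\chi_u(s)\big)^2=\mathbb E_{s,s'\in S}\Big(1-\frac{2|s\oplus s'|}N\Big)^h\le2^{-h}+2e^{-N/8}\frac{2^N}{|S|}.$$

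Averaging over cells with weights $|S|/2^N$ gives at most $N^{-4}+2(2/e)^{N/8}$. So the $i$-th parity has expected absolute bias $O(N^{-2})$ given the message, the positions and the earlier parities. By a hybrid argument, the vector of parities is within total variation distance $O(1/N)$ of an independent uniform string. Bob therefore succeeds with probability $1/2+O(1/N)$. □

*Proof of Theorem 1.* Bob forms a table with one word $(r,i,m,u_{r,i})$ for each of his pairs $(r,i)$. He chooses the middle parts $m$ independently and uniformly, and sets all labels to $0$. The number of these words through a window is a sum of independent indicators with mean at most $h$. By the Chernoff bound, the table is light for $\Lambda=6h$ with probability $1-o(1)$. In that case the whole table is a $6h$-witness set.

Lemma 10 computes $g_{r,i,1}=s_{u_{r,i}}$. Formulas of depth $O(\log h)$ then compute $b_i\oplus\bigoplus_rg_{r,i,1}=\theta$ for all $N/16$ indices. Lemma 9 gives a network of size $W\le N\ell^{c_1}$ for an absolute constant $c_1$.

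Take $N$ to be the largest power of two not exceeding $t/\log^{c_1}t$, so that $W\le t$. Apply Theorem 8 with $\gamma=1/(48\ell^{c_1})$. Its hypothesis on $\epsilon$ holds if $c$ is large enough. Two runs of the resulting protocol find $\theta$ with probability $0.8-o(1)$. Lemma 11 gives

$$(\epsilon/\gamma)^2C+\log W=\Omega(N).$$

Thus $C=\Omega(\gamma^2N/\epsilon^2)$, which is at least $t/(\epsilon^2\log^ct)$ for a large enough $c$. □

## 5 Arbitrary Protocols

Interaction makes the preceding problem easy, since Bob can send one of his tuples. We now construct an encoding of $\theta$ that withstands adaptive queries.

Let $\ell_0$ be large, and set

$$N_0=2^{\ell_0},\qquad\Delta=4^{\lceil\sqrt{\ell_0}\rceil},\qquad\mu=\Delta^{-1/2},\qquad D=4\lceil\sqrt{\ell_0}\rceil,\qquad J=\lceil\log\ell_0\rceil.$$

Every string that we encode will have a length $N=2^\ell$ with $N_0\le N\le N_0^2$. In particular, $(2\mu)^D\le1/N$.

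### 5.1 Encoding Details

A *step* encodes $\xi\in\{0,1\}^N$ as follows, using words with $h=3$ and records with $\Lambda=6\Delta$.

1. For each $i$, choose uniform *shares* $b_{1,i},b_{2,i},b_{3,i}$ subject to $b_{1,i}\oplus b_{2,i}\oplus b_{3,i}=\xi_i$.
2. Choose $\sigma,s\in\{0,1\}^N$ independently and uniformly.
3. Put each word in the table independently with probability $\Delta/N^2$. *Mark* each word of the table independently with probability $\mu$.
4. For $w=(r,i,m,u)$, let $e_w=b_{r,i}$ if $w$ is marked and $e_w=0$ otherwise. Give $w$ the label $y_w=\sigma_i\oplus s_u\oplus e_w$.

The output is $(T,s)$, where $T$ is the string of records from Lemma 10. The shares, the marks and $\sigma$ are not output.

Call the step *good* if two conditions hold. First, the table is light. Second, one can select a marked word and an unmarked word for every $(r,i)$ so that at most $2\ell$ selected words end in each $u$.

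**Lemma 12.** *A step is good with probability at least $1-1/N$. There is a module of size $O(N\ell\Delta^2)$ that recovers $\xi$ from the output of any good step, with strain $O(1)$ on $T$ and $O(\ell)$ on $s$.*

*Proof.* The number of table words through a window has mean $3\Delta$, and exceeds $6\Delta$ with probability at most $e^{-\Delta}$. A pair $(r,i)$ lacks a marked word or an unmarked word with probability at most $2e^{-\sqrt\Delta}$. Both bounds are $N^{-\omega(1)}$.

Conditioned on no pair lacking either kind, select a uniformly random marked word for each pair. By symmetry, the $3N$ ends $u$ of these words are independent and uniform. Some value occurs $\ell$ times with probability at most $N3^\ell/\ell!=N^{-\omega(1)}$. The same holds for unmarked words. A union bound proves the first claim.

In a good step, $y_w\oplus s_u$ equals $\sigma_i$ on the unmarked words of $(r,i)$, and $\sigma_i\oplus b_{r,i}$ on the marked ones. So the selected words form a $2\ell$-witness set, and

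$$\xi_i=\bigoplus_{r=1}^3\,(g_{r,i,0}\wedge g_{r,i,1}).$$

Compose Lemma 10 with these constant-size formulas. □

We iterate in two ways. A *block* starts with $s^0=\xi$ and applies a step to $s^{j-1}$ to obtain $(T^j,s^j)$, for $j=1,\dots,D$. It outputs $(T^1,\dots,T^D,s^D)$, padded with zeros to a length that is a power of two.

Within a block only the strings $s^j$ are re-encoded, so each use of the series rule costs a factor $O(\ell)$. Hence there is a bound

$$\Gamma_0=\Delta^2\ell_0^{O(D)}=2^{O(\sqrt{\ell_0}\log\ell_0)}$$

such that the output length and the size of the decoding module are at most $\Gamma_0N$, and all strains are at most $\Gamma_0$.

Finally, $\mathrm{Enc}(\theta)$ starts from $N_0$ copies of the bit $\theta$ and applies $J$ blocks in succession. Each block encodes the *entire* output of the previous one. By induction, all lengths are at most $N_0\Gamma_0^J\le N_0^2$.

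All $JD$ steps are good with probability $1-o(1)$. On the resulting strings, a module of size $N_0\Gamma_0^{O(J)}$ and strain at most $\Gamma_0^J$ outputs $N_0$ copies of $\theta$.

### 5.2 Adaptive Queries

Consider an algorithm that queries the output $(T,s)$ of one step. When it queries a bit of a record, we say that all table words through that window are *revealed*. View a revealed word $(r,i,m,u)$ as an edge between a left vertex $i$ and a right vertex $u$. Let $H_0$ be the bipartite multigraph of revealed words.

**Lemma 13.** *If the algorithm makes at most $Q$ queries to $T$, then $\mathbb E\operatorname{rk}(H_0)\le9\Delta^2Q^2/N$.*

*Proof.* Fix $\sigma$, $s$, the shares and the algorithm's coins. The states of the words (absent, unmarked or marked) are independent. At any time, the run has depended only on the states of words through windows already queried. So the other words still have their original distribution.

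Consider the $j$-th distinct window queried. In expectation, at most $3\Delta(j-1)$ words have been revealed before it. The window places no constraint on $u$ if its position is at most $\ell$, and no constraint on $i$ otherwise. Call that end *free*. For each possible free end, the number of newly revealed words having it is binomial with mean at most $3\Delta/N$.

The expected number of new words whose free end is touched by an earlier word is thus at most $9\Delta^2(j-1)/N$. The expected number that share their free end with another new word is at most $N(3\Delta/N)^2$. Every other new word has an end of degree one and does not raise the cycle rank. The expected increase is therefore at most $9\Delta^2j/N$. Sum over $j\le Q$. □

**Lemma 14.** *Queries to the output of a step can be simulated, with exactly the right distribution, using queries to $\xi$. For any fixed $\xi$, suppose the algorithm makes at most $Q$ queries to $T$ and an expected $K$ queries to $s$. Then the expected number of queries to $\xi$ is at most*
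$$2\mu\big(K+9\Delta^2Q^2/N\big).$$

*Proof.* The simulator draws the set of table words, which does not depend on $\xi$. It must then supply the labels of revealed words and the queried bits of $s$. It does so one at a time, repeating old answers when necessary.

Extend $H_0$ to a multigraph $H$ by adding a ground vertex, joined to $u$ whenever $s_u$ has been queried. Give the left vertices the values $\sigma_i$, the right vertices the values $s_u$, and the ground the value $0$. Set $e=0$ on ground edges. The answer for any edge is the XOR of its two end values and its bit $e$.

Condition on the table words, the marks, the shares and all previous answers. The vertex values are uniform over the solutions of the resulting linear system. This solution set is invariant under flipping all values in a component that does not contain the ground. There are two cases for a new edge.

* If it joins different components, its answer is a fresh uniform bit.
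* Otherwise, choose by a fixed rule a cycle that it closes. Its answer is the XOR of the other answers on this cycle and of all the bits $e$ on this cycle.

Marks and shares are used only in the second case, so they can be drawn when first needed. Say that a word is *exposed* when it first lies on a chosen cycle. We expose words one at a time and draw each mark at that moment. We draw $b_{r,i}$ when a marked word of $(r,i)$ is first exposed. The first two shares drawn for an index $i$ are independent fair bits. Only the third requires a query to $\xi_i$. This simulation is exact.

A query to $\xi_i$ can occur only at the third or a later exposure at the left vertex $i$, and only if the exposed word turns out to be marked. Each mark has probability $\mu$ given the past. Let $U$ be the union of the chosen cycles. The expected number of queries is at most

$$\mu\,\mathbb E\sum_{\text{left }i\in U}(\deg_U(i)-2).$$

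Every vertex of $U$ has degree at least two, so the sum is at most

$$\sum_{v\in U}(\deg_U(v)-2)=2\big(|E(U)|-|V(U)|\big)\le2\operatorname{rk}(U)\le2\operatorname{rk}(H).$$

Finally, $\operatorname{rk}(H)$ is at most $\operatorname{rk}(H_0)$ plus the number of ground edges. Apply Lemma 13. □

Thus one step reduces the effect of queries to $s$ by a factor of about $\sqrt\Delta$, while its strain on $s$ is only $O(\ell)$. The next lemma exploits this gap.

**Lemma 15.** *Let $Z=1000J\Delta^2$. An algorithm that makes at most $N_0/(2Z)$ queries to $\mathrm{Enc}(\theta)$ finds a uniform bit $\theta$ with probability at most $0.51$.*

*Proof.* First consider an algorithm making at most $Q$ queries to the output of one block. Apply Lemma 14 to the steps $j=D,\dots,1$ in turn. At step $j$, condition on $s^{j-1}$ and $T^1,\dots,T^{j-1}$, and pass queries to these earlier tables through unchanged.

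Let $K_j$ be the expected number of queries to $s^j$. Then $K_D\le Q$ and $K_{j-1}\le2\mu(K_j+9\Delta^2Q^2/N)$. Since $2\mu\le1/2$,

$$K_0\le(2\mu)^DQ+9\Delta^2Q^2/N\le10\Delta^2Q^2/N_0.$$

Abort the simulation if it would make more than $ZQ^2/N_0$ queries to the input of the block. By Markov's inequality, this has probability at most $1/(100J)$.

So removing one block replaces the normalized budget $ZQ/N_0$ by at most its square. It starts at $1/2$ or less, and after all $J$ blocks are removed it is at most $2^{-2^J}\le1/N_0$. The final algorithm therefore makes no queries and succeeds with probability at most $1/2$. The total probability of aborting is at most $1/100$. □

### 5.3 Lower Bound Details

*Proof of Theorem 2.* We may assume $\log^c(1/\epsilon)<t$. Otherwise the claimed bound is at most $\epsilon^{-2}/\Gamma$, and it follows from Gap-Hamming [6] on a star with $\Theta(\epsilon^{-2})$ leaves. Indeed, for two sets of leaves padded with copies of the center, EMD equals Hamming distance. We may also assume that the protocol has length $C\le t/\epsilon^2$.

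Let $f$ be the partial function that maps to $\theta$ every value of $\mathrm{Enc}(\theta)$ in which all steps are good. It is well defined because such strings can be decoded. All steps are good with probability $1-o(1)$, so by Lemma 15, $f$ needs more than $N_0/(2Z)$ queries at error $1/3$. By Theorem 5, its composition with inner products of length $O(\ell_0)$ needs $\Omega(N_0/Z)$ bits of communication at error $1/5$.

Each inner product has a formula of depth $O(\log\ell_0)$. Compose these formulas with the decoding module of Section 5.1 and apply Lemma 9. This gives a cut network of size

$$W\le N_0\Gamma_1,\qquad\Gamma_1=2^{c_2\sqrt{\ell_0}\log^2\ell_0},$$

for an absolute constant $c_2$. Two estimates of its cut value within $\pm N_0/3$ solve the composed problem. Choose $\ell_0$ maximal subject to $N_0\Gamma_1\le t$, so that $N_0=\Omega(t/\Gamma_1)$.

Apply Theorem 8 with $\gamma=1/(3\Gamma_1)$. Its hypothesis holds because $\epsilon\le1/\Gamma$ and $c$ is large. Two runs of the resulting protocol both succeed with probability at least $4/5$. Therefore, for an absolute constant $c_3$,

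$$\big((\epsilon/\gamma)^2C+\log t\big)\log^{c_3}(t/\epsilon)=\Omega(N_0/Z).$$

We have $N_0/Z=t^{1-o(1)}$. If $c>2c_3$, our first assumption gives $\log^{c_3}(t/\epsilon)\le\sqrt t$ for large $t$, so the term $\log t$ is negligible. Hence

$$C=\Omega\left(\frac{t}{\epsilon^2\,\Gamma_1^3\,Z\,\log^{c_3}(t/\epsilon)}\right),$$

which is at least $t/(\epsilon^2\,\Gamma\log^c(1/\epsilon))$ for a sufficiently large absolute constant $c$. □
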